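# Preference-free optimization above a floor in incomplete markets

Claude

*Autonomous unpublished manuscript*

## Application to portfolio insurance

**Abstract.** A fund must stay above a random floor at every date. In a complete market, El Karoui and Meziou showed that one such fund is greatest for the concave order under the pricing measure. We solve the problem without completeness, for continuous prices admitting an equivalent local martingale measure. From any sufficient capital, exactly one portfolio equals at all times the superhedging price of the floor raised to a nondecreasing level. It minimizes simultaneously the superhedging prices of all Puts on terminal wealth, and so is greatest for the worst-case concave order. Conversely, if prices never stand still, a time-consistent family of martingale measures yields a greatest element for every floor only if it gives the superhedging price to all bounded claims known before the horizon. Finally, if the superhedging prices of the raised floors have no predictable jumps, the same portfolio is the limit of the utility-maximizing insured portfolios as risk aversion grows, whatever the risk premia.

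**Key words:** Concave stochastic ordering, Incomplete markets, Optional decomposition, American guarantee, Superhedging, Risk aversion.

## 1 Introduction

An insured fund promises that its value will never fall below a floor. Many strategies keep this promise. The usual way of choosing among them is to maximize an expected utility, although managers seldom know the utility functions of their clients.

El Karoui and Meziou [EKM06] showed how to choose without one. Among the martingales that start from a given value and dominate a given supermartingale, one has a terminal value that is greatest for the concave order. This terminal value is a running supremum, of the kind studied by Bank and El Karoui [BEK04]. The underlying Max-Plus decomposition is developed in [EKM08], and the corresponding strategy appears for a given utility in [EJL05].

Passing from martingales to funds requires a complete market. When some risk is not traded, most martingales are not portfolios, and no pricing measure is distinguished. We determine what then remains of the preference-free solution. Prices are continuous and admit an equivalent local martingale measure. The filtration is general, and the floor $X$ is any nonnegative càdlàg adapted process that can be superhedged.

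Let $Z_t(k)$ be the superhedging price of the American claim $X\vee k$. We prove that, for each sufficient capital, there is exactly one portfolio of the form
$$V^\perp_t=Z_t(\ell_t),\qquad \ell\ \text{nondecreasing}.$$
This is a nonlinear version of the optional decomposition of [EKQ95, Kra96]. It requires no regularity of the hedging strategies in $k$. The portfolio $V^\perp$ minimizes the superhedging price of every Put on terminal wealth, and it is the only one that does so at every date. Minimizing the shortfall for a single strike is a classical problem [CK99, FL00]. The point here is that one portfolio serves for all strikes.

The use of superhedging prices is forced. Suppose that prices never stand still, and value the Puts with any time-consistent family of martingale measures. We show that a greatest portfolio exists for every floor if and only if this family reproduces the superhedging price of the bounded claims known before the horizon. In particular, under a single martingale measure, the conclusion of [EKM06] characterizes completeness before the horizon.

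The portfolio $V^\perp$ also describes investors who maximize an ordinary expected utility. If the processes $Z(k)$ have no predictable jumps, their optimal insured portfolios converge to $V^\perp$ as risk aversion grows. For hedging without a floor, Mania and Schweizer [MS05] proved convergence of strategies for exponential utility in a continuous filtration, and Grandits and Summer [GS07] studied the limit through balanced strategies. Convergence can fail in one-period models [CS06]. With a floor, the limiting hedge depends on the surplus already accumulated, so the limit itself has to be constructed.

Section 2 sets up the problem, treats a stochastic volatility example, and then gives the general solution, a formula for American Calls and the converse. Section 3 returns to portfolio insurance.

## 2 The constrained optimization problem

### 2.1 Incomplete market framework

We work on a filtered space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},\mathbf P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial. An infinite horizon reduces to a finite one by a deterministic time change, provided that all processes have limits. We set $\inf\emptyset=\infty$.

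Prices are expressed in a fixed numéraire and form a **continuous** $\mathbb R^d$-valued semimartingale $S$. The set $\mathcal Q$ of equivalent local martingale measures is assumed to be nonempty. A *portfolio* is a process $V=V_0+\int\theta\,dS$ that is bounded from below. Under every $\mathbf Q\in\mathcal Q$ it is a continuous local martingale and a supermartingale.

A *floor* is a nonnegative càdlàg adapted process $X$ with $\sup_{\mathbf Q,\tau}\mathbf E_{\mathbf Q}[X_\tau]<\infty$, where $\tau$ ranges over the stopping times in $[0,T]$. The insured portfolios with capital $x$ form the set
$$\mathcal V(x)=\{V\text{ portfolio}\mid V_0=x,\ V_t\ge X_t\ \ \forall t\in[0,T]\}.$$

A $\mathcal Q$-supermartingale is a process that is a supermartingale under every $\mathbf Q\in\mathcal Q$. We use two results of Kramkov [Kra96].

**(K1)** Every nonnegative càdlàg $\mathcal Q$-supermartingale can be written $U-C$, where $U$ is a portfolio and $C$ is adapted, nondecreasing and null at $0$.

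**(K2)** For every floor $X$, the process $\operatorname{ess\,sup}_{\mathbf Q\in\mathcal Q,\ \tau\ge t}\mathbf E_{\mathbf Q}[X_\tau|\mathcal F_t]$ has a càdlàg version, which is a $\mathcal Q$-supermartingale.

By (K1), a nonnegative continuous process that is a local martingale under every $\mathbf Q\in\mathcal Q$ is a portfolio. Indeed, $C$ is then a continuous nondecreasing local martingale, so it vanishes.

For $k\ge0$, set
$$Z_t(k)=\operatorname*{ess\,sup}_{\mathbf Q\in\mathcal Q,\ \tau\ge t}\mathbf E_{\mathbf Q}[X_\tau\vee k\,|\,\mathcal F_t].\tag{1}$$
We choose càdlàg versions for rational $k$ and extend by continuity in $k$. Outside one null set, we then have, for all $t$ and all $k\le k'$,
$$k\le Z_t(k)\le Z_t(k')\le Z_t(k)+k'-k.\tag{2}$$

Let $U(k)$ be the portfolio that (K1) associates with $Z(k)$. Suppose that $V$ is a portfolio and that $V_\tau\ge Z_\tau(k)$ on $\{\tau\le T\}$. To *switch $V$ to level $k$ at time $\tau$* means to replace it by
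$$V_{t\wedge\tau}+U_t(k)-U_{t\wedge\tau}(k).$$
Since $U(k)-Z(k)$ is nondecreasing, the new portfolio dominates $Z(k)$ from $\tau$ on.

Finally, let $V\in\mathcal V(x)$. We have $X\vee k\le V+(k-V)^+$, and $(k-V)^+$ is a bounded submartingale. Hence, for $\mathbf Q\in\mathcal Q$ and $t\le\tau\le T$,
$$\mathbf E_{\mathbf Q}[X_\tau\vee k\,|\,\mathcal F_t]\le V_t+\mathbf E_{\mathbf Q}[(k-V_T)^+\,|\,\mathcal F_t].\tag{3}$$
Taking $k=0$ gives $V\ge Z(0)$. Thus $\mathcal V(x)$ is nonempty exactly when $x\ge Z_0(0)$.

### 2.2 Worst-case concave dominance

**Definition 2.1.** *Let $\mathcal P$ be a nonempty subset of $\mathcal Q$. For nonnegative random variables, we write $\xi_1\le_{\mathcal P}\xi_2$ if*
$$\sup_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[(k-\xi_2)^+]\le\sup_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[(k-\xi_1)^+]\qquad\text{for all }k\ge0.$$
*Portfolios are compared through their terminal values. We call $\le_{\mathcal Q}$ the **worst-case concave order**.*

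For $\mathcal P=\{\mathbf Q\}$ this is the increasing concave order under $\mathbf Q$. For martingales with the same initial value, it is then the concave order of [EKM06].

In general, $k\mapsto\sup_{\mathcal P}\mathbf E_{\mathbf Q}[(k-V_T)^+]$ is the Put function of a single law. This law is the infimum, for the increasing concave order, of the laws of $V_T$ under the measures of $\mathcal P$. The definition therefore compares worst-case laws, in the sense of Mao, Wang and Wu [MWW22]. No utility function is involved.

### 2.3 Resolution of the problem

We look for a greatest element $V^\perp$ of $\mathcal V(x)$ for $\le_{\mathcal Q}$. We first describe it in an incomplete version of the example of [EKM06].

#### 2.3.1 A particular case: stochastic volatility

Take $T=\infty$. Let the filtration be generated by two independent Brownian motions $W,W'$ under some measure equivalent to $\mathbf P$, and let
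$$dS_t=\sigma_tS_t\,dW_t,\qquad \sigma_t=f(W'_t),\qquad X_t=e^{-rt}S_t,$$
with $S_0>0$ and $r>0$. The function $f$ is continuous, nondecreasing and bounded away from $0$, with $f(\infty)=\bar\sigma<\infty$. Only $S$ is traded. Put $\gamma=1+2r/\bar\sigma^2$, $b=(\gamma-1)/\gamma$, and
$$w(z,k)=\begin{cases}k+\dfrac{k}{\gamma-1}\Big(\dfrac{bz}{k}\Big)^\gamma&\text{if }bz<k,\\[2mm] z&\text{if }bz\ge k.\end{cases}$$

**Proposition 2.1.** *We have $Z_t(k)=w(X_t,k)$. For $x\ge X_0$, the portfolio $V^\perp$ of Theorems 2.1 and 2.2 below equals $w(X_t,\Lambda_t)$, where $\Lambda\ge bX$ is continuous and nondecreasing. With $y_t=(bX_t/\Lambda_t)^\gamma$,*
$$dV^\perp_t=\Big(\frac{bX_t}{\Lambda_t}\Big)^{\gamma-1}\sigma_tX_t\,dW_t,\qquad(1-y_t)\,d\Lambda_t=\frac\gamma2(\bar\sigma^2-\sigma_t^2)\,y_t\Lambda_t\,dt.\tag{4}$$

*Proof.* The function $w(\cdot,k)$ is convex, $C^1$ and piecewise $C^2$, and it dominates $z\vee k$. It satisfies $\frac12\sigma^2z^2w_{zz}-rzw_z\le0$ for $\sigma\le\bar\sigma$, with equality when $\sigma=\bar\sigma$ and $bz<k$. So $w(X,k)$ is a $\mathcal Q$-supermartingale, and $Z(k)\le w(X,k)$.

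For the reverse inequality, let $\mathbf Q_n\in\mathcal Q$ give $W'$ the drift $n$ on $[t,t+n]$. Given $\mathcal F_t$, the law of $X$ after $t$ converges on bounded intervals to that of the geometric Brownian motion with volatility $\bar\sigma$. Stop at the first time after $t$ at which $bX\ge k$, truncated at $t+R$. Letting $n\to\infty$ and then $R\to\infty$ gives $Z_t(k)\ge w(X_t,k)$.

Let $\Lambda_t$ be the unique $k\ge bX_t$ with $w(X_t,k)=V^\perp_t$. This process is continuous, and it is nondecreasing by Remark 2.1.1. Itô's formula gives (4), because the finite variation part of $V^\perp$ vanishes. $\square$

When $\sigma\equiv\bar\sigma$, the level moves only when $y=1$. Then $\Lambda_t=\Lambda_0\vee b\sup_{s\le t}X_s$, as in [EKM06].

When $\sigma_t<\bar\sigma$, the level also rises away from the floor. As long as $\delta=\log(\Lambda/(bX))$ is positive,
$$d\delta_t=\Big(r+\frac{\sigma_t^2}2+\frac{\gamma(\bar\sigma^2-\sigma_t^2)}{2(e^{\gamma\delta_t}-1)}\Big)dt-\sigma_t\,dW_t .$$
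Near $0$, the singular term is the drift of a time-changed Bessel process of dimension $\bar\sigma^2/\sigma_t^2$. The running supremum corresponds to dimension one.

#### 2.3.2 Main results

The first theorem uses only property (2).

**Theorem 2.1.** *Let $(Z(k))_{k\ge0}$ be any family of càdlàg $\mathcal Q$-supermartingales satisfying (2), and let $x\ge Z_0(0)$. There is exactly one portfolio $V^\perp$ with $V_0^\perp=x$ such that*
$$V_t^\perp=Z_t(\ell_t),\qquad 0\le t\le T,\tag{5}$$
*for some nonnegative nondecreasing process $\ell$.*

For $Z(k)=Z+k$, formula (5) is the optional decomposition. In general it asks us to follow the hedge of $Z(k)$ at a level $k$ that moves with our own gains. The hedge may be very irregular in $k$, so a Lipschitz fixed point argument is not available. Both existence and uniqueness come instead from the following estimate.

**Lemma 1.** *Let $V,V'$ be nonnegative portfolios starting from $x$, let $\rho$ be a stopping time, and let $\varepsilon>0$. Suppose that there are nonnegative nondecreasing processes $\ell,\ell'$ such that*
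$$|V_t-Z_t(\ell_t)|\le\varepsilon,\qquad|V'_t-Z_t(\ell'_t)|\le\varepsilon\qquad\text{for }t<\rho\wedge T.$$
*Then, for every $\mathbf Q\in\mathcal Q$ and $\eta>5\varepsilon$,*
$$\mathbf Q\Big(\sup_{t\le\rho\wedge T}|V_t-V'_t|\ge\eta\Big)\le\frac{2(x+\varepsilon)}{\eta\,\log\big(\eta/(5\varepsilon)\big)}.\tag{6}$$

Each excursion of $V-V'$ has to be paid for by a rise of $\ell$, and a nonconstant continuous local martingale has too many excursions for that. The argument is related to the local time proofs of pathwise uniqueness [LG83].

*Proof of the lemma.* Put
$$D=V-V'+3\varepsilon,\qquad\tau=\inf\{t:V_t-V'_t\ge\eta\}\wedge\rho\wedge T.$$
For $t<\tau$, the difference $Z_t(\ell_t)-Z_t(\ell'_t)$ lies between $D_t-5\varepsilon$ and $D_t-\varepsilon$. By (2),
$$D_t\le0\ \Longrightarrow\ \ell_t<\ell'_t,\qquad\qquad D_t>5\varepsilon\ \Longrightarrow\ \ell_t-\ell'_t\ge D_t-5\varepsilon.\tag{7}$$
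An *excursion* is a connected component of $\{t\in[0,\tau]:D_t>0\}$. Its *height* is the supremum of $D$ on it. Let $N(\delta)$ be the number of excursions of height at least $\delta$.

*A pathwise upper bound.* By continuity, only finitely many excursions have height greater than $5\varepsilon$. Let $h_1,\dots,h_m$ be their heights, in chronological order. In the $i$-th one, choose $t_i<\tau$ with $D_{t_i}>5\varepsilon$ and $D_{t_i}$ arbitrarily close to $h_i$. This is possible because $D$ is continuous and $D_0=3\varepsilon$.

By (7), $\ell_{t_1}\ge D_{t_1}-5\varepsilon$. For $i\ge2$, the process $D$ has a zero $s_i\in(t_{i-1},t_i)$, and (7) gives
$$\ell_{t_i}-(D_{t_i}-5\varepsilon)\ge\ell'_{t_i}\ge\ell'_{s_i}>\ell_{s_i}\ge\ell_{t_{i-1}}.$$
Moreover $\ell_t\le Z_t(\ell_t)\le V_t+\varepsilon$ for $t<\tau$, so that $\sup_{t<\tau}\ell_t\le V_\tau+\varepsilon$. Summing over $i$,
$$\int_{5\varepsilon}^\infty N(\delta)\,d\delta=\sum_{i=1}^m(h_i-5\varepsilon)\le V_\tau+\varepsilon.\tag{8}$$

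*A lower bound in mean.* Fix $\delta\in(5\varepsilon,\eta]$. Let $a_1$ be the first time at which $D=\delta$, let $b_1$ be the next zero of $D$, let $a_2$ be the next time at which $D=\delta$, and so on. Put
$$N_t=\#\{j:a_j\le t\},\qquad E_t=\bigcup_j\{a_j\le t<b_j\}.$$
Then $N_\tau=N(\delta)$, and
$$\sum_j(D_{b_j\wedge t}-D_{a_j\wedge t})=D_t\mathbf 1_{E_t}-\delta N_t$$
is a local martingale null at $0$. We localize, apply Fatou's lemma to $D\mathbf 1_E\ge0$, and apply monotone convergence to $N$. This yields
$$\delta\,\mathbf E_{\mathbf Q}[N(\delta)]\ge\mathbf E_{\mathbf Q}[D_\tau\mathbf 1_{E_\tau}]\ge\eta\,\mathbf Q(V_\tau-V'_\tau\ge\eta).$$
Divide by $\delta$, integrate over $(5\varepsilon,\eta]$ and use (8):
$$\eta\log\big(\eta/(5\varepsilon)\big)\,\mathbf Q(V_\tau-V'_\tau\ge\eta)\le x+\varepsilon.$$
The event on the left is $\{\sup_{t\le\rho\wedge T}(V_t-V_t')\ge\eta\}$. Exchanging $V$ and $V'$ gives (6). $\square$

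*Proof of Theorem 2.1.* Uniqueness follows by letting $\varepsilon\to0$ in (6).

For existence, fix $h>0$. Start from $\tau_0=0$ and the portfolio $x+U(0)-U_0(0)$, which dominates $Z(0)$. Inductively, let $\tau_j$ be the first time $t\ge\tau_{j-1}$ at which the current portfolio is at least $Z_t(jh)$. By right-continuity this inequality holds at $\tau_j$ when $\tau_j\le T$, and we switch to level $jh$ there.

Since $Z(jh)\ge jh$, we have $\mathbf Q(\tau_j\le T)\le x/(jh)$. So only finitely many switches occur, and the procedure defines a nonnegative portfolio $V^h$. With $\ell_t^h=jh$ on $[\tau_j,\tau_{j+1})$,
$$Z_t(\ell_t^h)\le V_t^h<Z_t(\ell^h_t+h)\le Z_t(\ell_t^h)+h.\tag{9}$$

By Lemma 1, the family $(V^h)$ is Cauchy, as $h\to0$, for uniform convergence in probability. Along some sequence $h_n\to0$, it converges uniformly, almost surely, to a nonnegative process $V^\perp$. Such a limit of continuous local martingales is a continuous local martingale. This holds under every $\mathbf Q\in\mathcal Q$, so $V^\perp$ is a portfolio.

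The process $\ell=\liminf_n\ell^{h_n}$ is adapted and nondecreasing. It is finite because $\ell^h\le V^h$. For fixed $(t,\omega)$, pass to the limit in (9) along a subsequence that attains this lower limit. Continuity of $Z_t(\cdot)$ gives (5). $\square$

From now on, $Z(k)$ is the family (1).

**Theorem 2.2.** *Let $X$ be a floor and $x\ge Z_0(0)$. Every $V\in\mathcal V(x)$ satisfies, for all $t\le T$ and $k\ge0$,*
$$\operatorname*{ess\,sup}_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[(k-V_T)^+\,|\,\mathcal F_t]\ \ge\ (Z_t(k)-V_t)^+.\tag{10}$$
*The portfolio $V^\perp$ belongs to $\mathcal V(x)$, and it is the only element for which equality holds for all $t$ and $k$. In particular, $V^\perp$ is a greatest element of $\mathcal V(x)$ for the worst-case concave order, and*
$$\sup_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[(k-V^\perp_T)^+]=(Z_0(k)-x)^+,\qquad k\ge0.\tag{11}$$

*Proof.* Inequality (10) follows from (3). Also $V^\perp\ge Z(0)\ge X$, so $V^\perp\in\mathcal V(x)$.

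*Equality for $V=V^\perp$.* Fix $t$, $k$ and $\eta>0$. For $s\ge t$, set
$$D_s=(Z_t(k)-V_t)^++\eta+\big(U_s(k)-U_t(k)\big)-(V_s-V_t).$$
Then $D_s\ge Z_s(k)-V_s+\eta$. Let $\rho$ be the first zero of $D$ after $t$.

If $\rho\le T$, then $Z_\rho(\ell_\rho)=V_\rho>Z_\rho(k)$. Hence $\ell_\rho>k$, and $V_T\ge\ell_T>k$. If $\rho=\infty$, then $D_T>0$ and $D_T\ge k-V_T$. In both cases,
$$(k-V_T)^+\le D_{\rho\wedge T}.$$
Since $D$ is continuous, $D_{\rho\wedge\cdot}$ is a nonnegative local martingale on $[t,T]$ under every $\mathbf Q\in\mathcal Q$. The left side of (10) is therefore at most $D_t$. Now let $\eta\to0$.

*Uniqueness.* Suppose that $V\in\mathcal V(x)$ achieves equality for all $t$ and $k$. Define
$$\Lambda_t=\max\{k\ge0:Z_t(k)\le V_t\},\tag{12}$$
so that $V_t=Z_t(\Lambda_t)$. On the event $\{V_t\ge Z_t(k)\}$, equality in (10) forces $V_T\ge k$. Applying (10) at a later date $s$ then gives $V_s\ge Z_s(k)$ on the same event.

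Hence $\Lambda$ is almost surely nondecreasing along the set formed by the rational dates and $T$. For $t<T$, let $\ell_t$ be its right limit along that set, and put $\ell_T=\Lambda_T$. Right-continuity and (2) give $V_t=Z_t(\ell_t)$ for all $t$. By Theorem 2.1, $V=V^\perp$. $\square$

**Remark 2.1.**

1. For $V^\perp$, the level (12) is the highest constant that current wealth can guarantee in addition to the floor. The proof shows that it is nondecreasing along rational dates. Since $Z_T(k)=X_T\vee k$, we also have $\Lambda_T=V^\perp_T$.

2. Suppose that $\mathcal Q=\{\mathbf Q\}$ and that $X$ is of class $(\mathcal D)$ under $\mathbf Q$. Then $V^\perp$ is a martingale, by Proposition 2.2 below. A greatest martingale for the concave order is unique, as one sees by taking midpoints. So $V^\perp$ is the optimal martingale of [EKM06].

3. Continuity of $S$ cannot be dropped. Let two assets move only at $T$, by $(1,0)$, $(-1,1)$, $(-1,-1)$ or $(3,1)$. The martingale measures are $(\frac12-2q,\frac14,\frac14+q,q)$ with $0<q<\frac14$. Take $x=2$, $X=0$ before $T$, and $X_T=(3,0,0,0)$. The only insured payoff whose Put of strike $1$ is worthless is $(3,1,1,5)$. Its Put of strike $2$ has superhedging price $\frac34$, against $\frac12$ for the insured payoff $(3,0,2,4)$. So there is no greatest element.

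#### 2.3.3 Application to American options

Let
$$C(k)=\sup_{\mathbf Q,\tau}\mathbf E_{\mathbf Q}[(X_\tau-k)^+]=Z_0(k)-k$$
be the superhedging price of the American Call on $X$. As in the complete case, all these prices are European prices on a single replicable payoff.

**Proposition 2.2.** *Assume that $C(k)\to0$ as $k\to\infty$. Then $V^\perp$ is a martingale under every $\mathbf Q\in\mathcal Q$. For $x=Z_0(0)$,*
$$C(k)=\sup_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[(V^\perp_T-k)^+],\qquad k\ge0.$$

*Proof.* For $k\ge x$, formula (11) gives $\mathbf E_{\mathbf Q}[V_T^\perp\wedge k]\ge x-C(k)$. Hence $\mathbf E_{\mathbf Q}[V_T^\perp]=x$, and the supermartingale $V^\perp$ is a martingale. The formula follows from (11) by Put-Call parity. $\square$

### 2.4 A converse: the order cannot be chosen otherwise

Say that $S$ is *active* if, for all $s<t$, it is almost surely not constant on $[s,t]$.

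Say that $\mathcal P\subset\mathcal Q$ is *time-consistent* if it is stable under the following pasting (see [Del06]). Given $\mathbf Q,\mathbf Q'\in\mathcal P$, a date $t$ and $B\in\mathcal F_t$, form the measure that equals $\mathbf Q$ on $\mathcal F_t$ and whose conditional expectation given $\mathcal F_t$ is that of $\mathbf Q'$ on $B$ and that of $\mathbf Q$ on $B^c$. Singletons and $\mathcal Q$ itself are time-consistent.

**Theorem 2.3.** *Let $S$ be active, and let $\mathcal P\subset\mathcal Q$ be nonempty and time-consistent. The following are equivalent.*

1. *For every floor and every $x\ge Z_0(0)$, the set $\mathcal V(x)$ has a greatest element for $\le_{\mathcal P}$.*
2. *The same holds for the bounded floors that vanish on $[0,T)$.*
3. *For every $s<T$ and every bounded $\mathcal F_s$-measurable $\xi$,*
$$\sup_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[\xi]=\sup_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[\xi].$$

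*For $\mathcal P=\{\mathbf Q\}$, they hold if and only if every bounded claim known before $T$ is replicable.*

We need to place bets on arbitrary time intervals. The construction is the classical one of Dudley [Dud77].

**Lemma 2.** *Let $S$ be active, $s<t$ and $p\in(0,1)$. There is a portfolio with values in $[0,1]$ that equals $p$ on $[0,s]$ and the indicator of an event on $[t,T]$.*

*Proof of the lemma.* Let $s=t_0<t_1<\cdots$ increase to $t$. The matrix $\langle S\rangle_{t_{j+1}}-\langle S\rangle_{t_j}$ is almost surely nonzero. By Fubini's theorem, some deterministic vector $\theta_j$ lies almost surely outside its kernel. Rescale $\theta_j$ so that the bracket of $\theta_j\cdot S$ increases by at least $1$ on $[t_j,t_{j+1}]$, with probability at least $1-2^{-j}$.

Start from $p$ and hold $\theta_j$ on $(t_j,t_{j+1}]$. By the Borel–Cantelli lemma, the resulting continuous local martingale on $[s,t)$ has infinite bracket. It therefore leaves $(0,1)$ before $t$, and we stop it at that time. $\square$

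*Proof of Theorem 2.3.* Clearly 1 implies 2.

Assume 3, and let $V\in\mathcal V(x)$, $\mathbf Q'\in\mathcal Q$ and $s<T$. Since $(k-V)^+$ is a submartingale,
$$\sup_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[(k-V_T)^+]\ge\sup_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[(k-V_s)^+]\ge\mathbf E_{\mathbf Q'}[(k-V_s)^+].$$
Letting $s\uparrow T$ shows that $\le_{\mathcal P}$ and $\le_{\mathcal Q}$ coincide on $\mathcal V(x)$. So 1 follows from Theorem 2.2.

Now assume that 3 fails for some $\mathcal F_s$-measurable $\xi$, which we may take with values in $[0,1]$. We show that 2 fails.

*Step 1: a claim separating $\mathcal P$ from $\mathcal Q$.* Apply (K1) and (K2) to the floor $\xi\mathbf 1_{[s,T]}$, and stop the resulting portfolio when it reaches $1$. We obtain a portfolio $U$ with values in $[0,1]$, with $U_0=\sup_{\mathcal Q}\mathbf E_{\mathbf Q}[\xi]$ and $U_s\ge\xi$. The variable $Y=U_s-\xi\in[0,1]$ satisfies
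$$\inf_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[Y]=0,\qquad c:=\inf_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[Y]>0.$$

Fix $\mathbf Q_0\in\mathcal P$ and put $c_t=\operatorname{ess\,inf}_{\mathbf Q\in\mathcal P}\mathbf E_{\mathbf Q}[Y|\mathcal F_t]$. By pasting, this family of conditional expectations is directed downwards, and each member has $\mathbf Q_0$-mean at least $c$. Hence $\mathbf E_{\mathbf Q_0}[c_t]\ge c$. Along a sequence $t\downarrow0$, backward martingale convergence gives $\limsup c_t\le c$. Together, these facts show that $c_t\to c$ in $L^1(\mathbf Q_0)$.

Choose $p\in(0,c/4)$ and $\mathbf Q_1\in\mathcal Q$ with $\mathbf E_{\mathbf Q_1}[Y]<p^2$. For a sufficiently small $t\in(0,s)$, fixed from now on, the variable $\tilde Y=Y\vee\mathbf 1_{\{c_t<c/2\}}$ satisfies
$$\mathbf E_{\mathbf Q}[\tilde Y|\mathcal F_t]\ge\frac c2\quad\text{for all }\mathbf Q\in\mathcal P,\qquad\mathbf E_{\mathbf Q_0}\big[\mathbf E_{\mathbf Q_1}[\tilde Y|\mathcal F_t]\big]<p^2.\tag{13}$$

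*Step 2: the floor.* By Lemma 2, there are portfolios $I$ and $J$ with
$$I_0=p,\quad I=\mathbf 1_A\text{ on }[t,T],\qquad J=\tfrac12\text{ on }[0,s],\quad J_T=\mathbf 1_\Gamma.$$
Under every $\mathbf Q\in\mathcal Q$, we have $\mathbf Q(A)=p$ and $\mathbf Q(\Gamma|\mathcal F_s)=\frac12$. Set
$$m=\frac1p,\qquad e=m\mathbf 1_A\tilde Y,\qquad H=2m+1,\qquad x=\frac{H+m}2.$$
The floor is $X=0$ on $[0,T)$ and $X_T=(H-e)\mathbf 1_\Gamma$. Note that $H-e\ge m+1$.

*Step 3: two candidates.* Let $G$ be a bounded portfolio with $G_0=0$ and $R:=m+e+G_s\ge0$. Consider the process equal to $x+G/2$ on $[0,s]$ and to $R+(H-e-R)J$ on $[s,T]$. The two expressions agree at $s$. This is a bounded portfolio paying $H-e$ on $\Gamma$ and $R$ on $\Gamma^c$, so it belongs to $\mathcal V(x)$. For $k\le m+1$, its Put of strike $k$ has mean $\frac12\mathbf E_{\mathbf Q}[(k-R)^+]$.

With $G=0$, the Put of strike $m$ is worthless. With $G=1-mI$, we have
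$$R=m+1-m\mathbf 1_A(1-\tilde Y)\ge1.$$
By (13), the Put of strike $m+1$ then has mean at most $\frac12(1-c/2)$ under every $\mathbf Q\in\mathcal P$. A greatest element $V$ would therefore satisfy
$$V_T\ge m,\qquad2\,\mathbf E_{\mathbf Q_0}[(m+1-V_T)^+]\le1-c/2.\tag{14}$$

*Step 4: the two requirements are incompatible.* Put $G=2(V-x)$. The supermartingale property and the floor give, for every $\mathbf Q\in\mathcal Q$,
$$2\,\mathbf E_{\mathbf Q}[V_T\mathbf 1_{\Gamma^c}|\mathcal F_s]\le2V_s-(H-e)=m+e+G_s.\tag{15}$$
Since $V_T\ge m$, it follows that $G_s\ge-e$. Hence $G_t\ge-m\,\mathbf E_{\mathbf Q_1}[\tilde Y|\mathcal F_t]$. Using $\mathbf E_{\mathbf Q_0}[G_t]\le0$ and (13),
$$\mathbf E_{\mathbf Q_0}[G_s\mathbf 1_{A^c}]\le\mathbf E_{\mathbf Q_0}[G_t\mathbf 1_{A^c}]\le-\mathbf E_{\mathbf Q_0}[G_t\mathbf 1_A]<p.$$
On $A^c$ we have $e=0$. So (15) yields
$$2\,\mathbf E_{\mathbf Q_0}[(m+1-V_T)^+]\ge2\,\mathbf E_{\mathbf Q_0}[(m+1-V_T)\mathbf 1_{A^c\cap\Gamma^c}]\ge\mathbf E_{\mathbf Q_0}[(1-G_s)\mathbf 1_{A^c}]>1-2p.$$
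This contradicts (14), because $2p<c/2$.

Finally, let $\mathcal P=\{\mathbf Q\}$. If 3 holds, the nonnegative variable $U_s-\xi$ constructed as in Step 1 has $\mathbf Q$-mean zero, so $U$ replicates $\xi$. Conversely, a claim replicated by a bounded portfolio has the same mean under all martingale measures. $\square$

## 3 Application to portfolio insurance

### 3.1 Change of numéraire and robust criteria

As in [EKM06], take as numéraire the manager's strategic allocation $N$, a positive self-financing portfolio. A guarantee $K_t$ in currency becomes the floor $X=K/N$.

By (5), the fund $N_tV_t^\perp$ is at each date the superhedging price of the American claim $\max(K,kN)$, evaluated at $k=\ell_t$. The manager holds $\ell_t$ units of $N$ and the cheapest superhedge of the American Put on them. Every surplus is spent at once on raising $\ell$. In a complete market, a surplus appears only at the floor, and this is the strategy of [EJL05]. In an incomplete market, it also appears when untraded risk turns out better than the worst case.

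A utility function is a concave nondecreasing function $u:(0,\infty)\to\mathbb R$, extended by $u(0)=u(0+)\ge-\infty$.

**Proposition 3.1.**

1. *For every $p\in(0,1)$, the portfolio $V^\perp$ maximizes over $\mathcal V(x)$ the worst-case tail mean*
$$\inf_{\mathbf Q\in\mathcal Q}\frac1p\int_0^pq^{\mathbf Q}_{V_T}(v)\,dv,$$
*where $q^{\mathbf Q}_{V_T}$ is the quantile function of $V_T$ under $\mathbf Q$.*

2. *Suppose that one sequence $\mathbf Q_n\in\mathcal Q$ satisfies $\sup_\tau\mathbf E_{\mathbf Q_n}[X_\tau\vee k]\to Z_0(k)$ for every $k$. Then $V^\perp$ maximizes $\inf_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[u(V_T)]$ over $\mathcal V(x)$, for every utility function with $u'(\infty)=0$.*

*Proof.* 1. The tail mean under $\mathbf Q$ equals $\max_k\{k-p^{-1}\mathbf E_{\mathbf Q}[(k-V_T)^+]\}$. The maximum is attained at a $p$-quantile, hence in $[0,x/(1-p)]$. The expression is concave and continuous in $k$ and affine in $\mathbf Q$, and $\mathcal Q$ is convex. By the minimax theorem, as in [MWW22], the criterion equals
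$$\max_k\Big\{k-p^{-1}\sup_{\mathbf Q\in\mathcal Q}\mathbf E_{\mathbf Q}[(k-V_T)^+]\Big\}.$$
Theorem 2.2 concludes.

2. Let $V\in\mathcal V(x)$ and $\mathbf Q\in\mathcal Q$. By (3) and (11),
$$\liminf_n\mathbf E_{\mathbf Q_n}[(k-V_T)^+]\ge(Z_0(k)-x)^+\ge\mathbf E_{\mathbf Q}[(k-V_T^\perp)^+].$$
For $R>0$, there is a positive measure $\nu$ with $u(v\wedge R)=u(R)-\int(k-v)^+\nu(dk)$. Also $u(v)\le u(v\wedge R)+u'(R+)v$. Fatou's lemma gives
$$\limsup_n\mathbf E_{\mathbf Q_n}[u(V_T)]\le\mathbf E_{\mathbf Q}[u(V_T^\perp)]+u'(R+)x.$$
Let $R\to\infty$ and take the infimum over $\mathbf Q$. $\square$

### 3.2 Highly risk-averse investors

We now return to the classical problem under the historical probability:
$$\max_{V\in\mathcal V(x)}\mathbf E_{\mathbf P}[u(V_T)].\tag{16}$$
Its solution depends on $u$ and on the risk premia. The portfolio $V^\perp$ depends on neither, since $\mathbf P$ enters its definition only through the null sets.

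**Theorem 3.1.** *Let $u_n$ be $C^2$ utility functions with $u_n'>0$ and*
$$-\frac{u_n''(v)}{u_n'(v)}\ge\frac{\alpha_n}{1+v}\quad\text{for all }v>0,\qquad 1<\alpha_n\to\infty.\tag{17}$$
*Let $V^n$ solve (16) for $u_n$, with finite expected utility. Let $T'\le T$, and assume that no $Z(k)$ jumps at a predictable time in $[0,T']$. Then*
$$\sup_{t\le T'}|V_t^n-V_t^\perp|\longrightarrow0\quad\text{in probability}.$$

Condition (17) covers power and exponential utilities whose risk aversion tends to infinity. We allow $T'<T$ because superhedging prices often jump at the horizon.

*Proof.* We show that $V^n$ nearly satisfies (5), and then apply Lemma 1. Fix $\mathbf Q\in\mathcal Q$ and put
$$\tau_n(k)=\inf\{t:V_t^n\ge Z_t(k)\}.$$
In Steps 1 to 3, $k>0$ is fixed and $\tau_n=\tau_n(k)$.

*Step 1: a level that was once affordable is nearly delivered.* Normalize $u_n(k)=0$ and $u_n'(k)=1$. By (17), the function $u_n'(v)(1+v)^{\alpha_n}$ is nonincreasing. Integrating above $k$, and using concavity below $k$, we get
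$$u_n(v)\le\frac{1+k}{\alpha_n-1}-(k-v)^+.$$
Switching $V^n$ to level $k$ at $\tau_n$ gives an element of $\mathcal V(x)$. It pays at least $k$ on $\{\tau_n\le T\}$ and is unchanged elsewhere. Optimality thus implies $\mathbf E_{\mathbf P}[u_n(V_T^n)\mathbf 1_{\{\tau_n\le T\}}]\ge0$, whence
$$\mathbf E_{\mathbf P}\big[(k-V_T^n)^+\mathbf 1_{\{\tau_n\le T\}}\big]\le\frac{1+k}{\alpha_n-1}.\tag{18}$$
The integrand is bounded by $k$, so its mean tends to $0$ under every martingale measure.

*Step 2: fixed dates.* Fix $t$, a measure $\mathbf Q'\in\mathcal Q$ and a stopping time $\tau$ with values in $[t,T]$. By (3) and Step 1,
$$\big(\mathbf E_{\mathbf Q'}[X_\tau\vee k|\mathcal F_t]-V_t^n\big)^+\mathbf 1_{\{\tau_n\le t\}}\to0\quad\text{in probability}.$$
The variable $Z_t(k)$ is the increasing limit of finite maxima of such conditional expectations. Also $Z_t(k)-V^n_t\le k$. Hence
$$\mathbf E_{\mathbf Q}\big[(Z_t(k)-V_t^n)^+\mathbf 1_{\{\tau_n\le t\}}\big]\to0.\tag{19}$$

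*Step 3: uniformity in time.* For $R>0$, the process $Y=Z(k)\wedge R$ is a bounded $\mathbf Q$-supermartingale with no predictable jumps on $[0,T']$. The increasing process $A$ of its Doob–Meyer decomposition is therefore continuous there.

Fix $\eta>0$ and the grid $t_i=iT'/m$. Let $\rho$ be the first time in $[\tau_n,T']$ at which $Y-V^n\ge\eta$. On $\{\rho\le T'\}$, let $\rho'$ be the first grid point not smaller than $\rho$. On that event,
$$\eta\le(Y_\rho-Y_{\rho'})+(Y_{\rho'}-V^n_{\rho'})+(V^n_{\rho'}-V^n_\rho).$$
The last term has nonpositive mean on $\{\rho\le T'\}$, so
$$\eta\,\mathbf Q(\rho\le T')\le\mathbf E_{\mathbf Q}\Big[\max_i(A_{t_i}-A_{t_{i-1}})\Big]+\sum_{i=0}^m\mathbf E_{\mathbf Q}\big[(Z_{t_i}(k)-V^n_{t_i})^+\mathbf 1_{\{\tau_n\le t_i\}}\big].$$
Let $n\to\infty$ using (19), then let $m\to\infty$, and finally let $R\to\infty$. We obtain
$$\sup_{\tau_n(k)\le t\le T'}(Z_t(k)-V_t^n)^+\to0\quad\text{in probability},\tag{20}$$
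where an empty supremum is $0$.

*Step 4: conclusion.* Fix $h>0$ and an integer $L\ge1$. Since $\tau_n(0)=0$, we may define the nondecreasing process
$$\ell_t^n=h\max\{j\le L:\tau_n(jh)\le t\}.$$
Let $\rho_n$ be the minimum of $T'$, of $\tau_n(Lh)$, and of the times
$$\inf\{t\ge\tau_n(jh):V_t^n\le Z_t(jh)-h\},\qquad 1\le j<L.$$
For $t<\rho_n$,
$$Z_t(\ell_t^n)-h\le V_t^n\le Z_t(\ell_t^n+h)\le Z_t(\ell^n_t)+h.$$
By (20) and the maximal inequality, $\limsup_n\mathbf Q(\rho_n<T')\le x/(Lh)$. Lemma 1, applied to $V^n$ and $V^\perp$, gives for $\eta>5h$
$$\limsup_n\mathbf Q\Big(\sup_{t\le T'}|V_t^n-V_t^\perp|\ge\eta\Big)\le\frac x{Lh}+\frac{2(x+h)}{\eta\log(\eta/(5h))}.$$
Let $L\to\infty$ and then $h\to0$. $\square$

**Back to the example of Section 2.3.1.** Take a constant guarantee $K$, a constant interest rate $r$, and an allocation $N$ with stochastic volatility $\sigma_t$ as in that section. In units of $N$, the savings account is $S_t=Ke^{rt}/N_t$, and the floor is $X_t=e^{-rt}S_t$. The fund is therefore
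$$N_t\,w(K/N_t,\Lambda_t),$$
with $\Lambda$ as in (4). The measures $\mathbf Q_n$ in the proof of Proposition 2.1 do not depend on $k$. By Proposition 3.1, this one fund maximizes the worst-case expected utility for every utility function with $u'(\infty)=0$. The processes $Z(k)$ are continuous, so Theorem 3.1 applies as well.

## 4 Conclusion

With continuous prices, preference-free portfolio insurance extends to incomplete markets. The running supremum gives way to a nondecreasing level, and the representation $V^\perp=Z(\ell)$ determines the optimal fund uniquely. Optimality holds for the worst-case concave order. In an active market, every time-consistent family of martingale measures that always admits an optimum ranks insured portfolios by this same order.

Remark 2.1.3 shows that a greatest element may fail to exist when prices jump. We have not characterized the markets with jumps in which one always exists. We have also proved the convergence of utility maximizers only in the absence of predictable jumps of the superhedging prices.
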